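# MEAN VALUE THEOREMS FOR CONVEX-VALUED CORRESPONDENCES IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a mean value theorem, in terms of Fréchet normals to the graph, for multimappings with nonempty closed convex values in an arbitrary Banach space. The multimapping is assumed to be Lipschitzian on an Asplund space, or upper hemicontinuous on a finite dimensional space. In these cases coderivatives and support functions give the same Lipschitz rates, which answers a question of Penot. Continuity does not suffice in infinite dimensions: we construct a nonconstant Hausdorff continuous multimapping on a Hilbert space, with bounded closed convex values, whose Fréchet coderivative takes no nonzero value.

*Key words and phrases.* Asplund space, Bishop–Phelps theorem, coderivative, correspondence, Lipschitz property, mean value theorem, support function.

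## 1. Introduction

A mean value theorem turns information on derivatives into an estimate of increments. For nonsmooth functions such results go back to Lebourg [14] and Zagrodny [25]. Loewen [15] obtained a version with Fréchet subgradients, which holds in every Asplund space [16]. For a multimapping $F:X\rightrightarrows Y$, the corresponding statement bounds the Lipschitz rate by the norm of the coderivative. With Fréchet normals this bound is exact when both $X$ and $Y$ are Asplund ([17], [16, Theorem 4.7]).

Penot [19] proved the estimate for any notion of normal which is *amiable* with respect to the graph, that is, which satisfies a fuzzy optimality condition on it. In general Banach spaces this covers the larger normal cones of Clarke and Ioffe (see also [11]). Fréchet calculus, however, fails in every non-Asplund space [10], which excludes ranges such as $L_1$, $L_\infty$ and $C[0,1]$.

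When the values of $F$ are closed and convex there is a second method, followed by Sach [23], which puts no restriction on $Y$. It uses the support functions, taken here in their lower form
$$\sigma(x,y^*):=\inf\{\langle y^*,y\rangle: y\in F(x)\}.$$
Penot [19, Section 4.D] asked how the two approaches are related. In finite dimensions a link is given by the duality between Euler–Lagrange and Hamiltonian inclusions ([21], [9], [1]). In general, a subgradient of $\sigma(\cdot,y^*)$ gives a normal to the graph when the infimum is attained, but it need not be attained. The Bishop–Phelps theorem [2] restores attainment by changing $y^*$, and this may destroy subdifferentiability in $x$. Its parametric versions ([8], [24]) provide continuous selections and, as far as we know, no normals to the graph.

We show that both properties can be obtained at once. Throughout, $X$ and $Y$ are real Banach spaces, $U\subset X$ is open and convex, and $F:U\rightrightarrows Y$ has **nonempty closed convex values**. Put $e(C,D):=\sup_{y\in C}d(y,D)$. Continuity and Lipschitz properties of $F$ refer to the Pompeiu–Hausdorff distance $\max(e(C,D),e(D,C))$. We call $F$ *upper hemicontinuous* if each $\sigma(\cdot,y^*)$ is lower semicontinuous (l.s.c.), and *calm* at $x$ if $e(F(x'),F(x))=O(\|x'-x\|)$ as $x'\to x$. Our basic assumption is one of the following, with $Y$ arbitrary:

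(A) $X$ is finite dimensional and $F$ is upper hemicontinuous;

(B) $X$ is an Asplund space and $F$ is Lipschitzian with some rate $L$.

Under either one, every Fréchet subgradient of a support function is approximated by exact Fréchet normals to the graph, in the weak\* sense for the $X^*$-component (Theorem 3.1). This gives a mean value theorem along segments (Theorem 3.2) and the formula
$$\operatorname{lip}F=\sup\{\|D^*F(x,y)\|: x\in U,\ y\in F(x)\}. \tag{1.1}$$
The formula also holds when $X$ is Asplund and $F$ is continuous and calm at each point. Under (B) and for bounded values, the two approaches give the same generalized directional derivatives (Corollary 3.4).

Section 4 shows that the Asplund property of $X$ and the convexity of the values are needed. It also shows that (1.1) can fail for a continuous $F$ on a Hilbert space (Theorem 4.1). There, support functions detect a variation that no Fréchet normal detects.

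The proof is an iteration in the spirit of Borwein and Preiss [3]. No smooth norm is available on $Y$, so we smooth a convex penalty gradually, a vanishing fraction at each step. The subgradients in $X^*$ are steered to a limit by a device borrowed from the games of [13] and [6].

## 2. Normals and marginal functions

Balls $B(x,r)$ are closed, products carry the sum norm, and $F$ is identified with its graph. The Fréchet normal cone $N(F,z)$ consists of the $z^*$ such that $\langle z^*,z'-z\rangle\le o(\|z'-z\|)$ for $z'\in F$. We set
$$D^*F(z)(y^*):=\{x^*:(x^*,-y^*)\in N(F,z)\},$$
$$\|D^*F(z)\|:=\sup\{\|x^*\|:x^*\in D^*F(z)(y^*),\ \|y^*\|\le1\}.$$
We write $\partial$ for the Fréchet subdifferential, $\partial_\varepsilon$ for the $\varepsilon$-subdifferential of convex analysis, and $\operatorname{lip}$ for the least Lipschitz rate.

Besides Ekeland's principle we use four known results. In the last three, $X$ is Asplund.

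(T1) *Sandwich theorem.* If $Q,R$ are continuous convex functions with $Q+R\ge\alpha$ on a nonempty convex set $C$, there is a continuous affine function $h\le R$ with $Q+h\ge\alpha$ on $C$.

(T2) *Fuzzy sum rule* ([7], [16, Theorem 2.33]). If $g,h$ are Lipschitzian on $X$ and $g+h$ attains its minimum at $u$, then for each $\delta>0$ there are $x,x'\in B(u,\delta)$ with $0\in\partial g(x)+\partial h(x')+\delta B_{X^*}$.

(T3) *Approximate mean value theorem.* Let $m:U\to\mathbb R$ be l.s.c., $a\ne b$ in $U$, $r\le m(b)-m(a)$ and $\varepsilon>0$. There are $x\in U$ and $x^*\in\partial m(x)$ with $d(x,[a,b])\le\varepsilon$, $m(x)\le m(a)+r^++\varepsilon$ and $\langle x^*,b-a\rangle\ge r-\varepsilon$. This is [16, Theorem 3.49], applied after lowering the value at $b$ to $m(a)+r$.

(T4) *Fragmentability* [18]. Every nonempty bounded subset of $X^*$ has nonempty relatively weak\* open subsets of arbitrarily small diameter.

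Let $\mathcal C$ be the set of convex Lipschitzian functions on $Y$. The *marginal function* of $P\in\mathcal C$ is
$$m_P(x):=\inf\{P(y):y\in F(x)\}.$$
Under (B), if $m_P$ is finite at one point, it is Lipschitzian with rate $L\operatorname{lip}P$. Under (A) or (B), $F$ is upper hemicontinuous, so its graph is closed in $U\times Y$.

**Lemma 2.1.** *Suppose $F$ is upper hemicontinuous. Then $m_P$ is l.s.c. for each $P\in\mathcal C$. Moreover, let $Q,R\in\mathcal C$ and $\eta>0$, and let $\ell$ be a continuous function with $\ell\le m_{Q+R}$ on a nonempty compact set $C\subset U$. Then there is a convex $C^1$ function $q\le R$ with $\operatorname{lip}q\le\operatorname{lip}R$ and $m_{Q+q}\ge\ell-\eta$ on $C$.*

*Proof.* By (T1), $m_P$ is the supremum of the l.s.c. functions $m_h$, where $h$ ranges over the continuous affine minorants of $P$.

For each $x\in C$, (T1) gives an affine $h\le R$ with $m_{Q+h}(x)\ge\ell(x)$. Then $m_{Q+h}>\ell-\eta/2$ near $x$ in $C$. By compactness, finitely many such functions $h_1,\dots,h_n$ serve all of $C$. Take
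$$q:=\tau\log\Big(\frac1n\sum_i e^{h_i/\tau}\Big),\qquad \tau>0,\quad\tau\log n\le\eta/2.$$
Then $\max_ih_i-\eta/2\le q\le\max_ih_i$, and the derivatives of $q$ are convex combinations of the slopes of the $h_i$. □

The next lemma provides a subgradient together with an estimate on a whole ball.

**Lemma 2.2.** *Let $X$ be Asplund, $0<\lambda<r$, $\delta>0$ and $0<8\eta\le\delta\lambda$. Let $\varphi:B(\bar x,r)\to\mathbb R$ be l.s.c., and let $\psi$ be convex on $X$ with $\psi(\bar x)=0$ and $\operatorname{lip}\psi\le\kappa-2\delta$. Suppose $\varphi(\bar x)\le\eta$ and $\varphi+\psi\ge-\eta$ on $B(\bar x,r)$. Then there are $x\in B(\bar x,\lambda)$, $x'\in X$ and $w^*\in\partial\varphi(x)$ such that*
$$w^*\in-\partial\psi(x')+\delta B_{X^*},\qquad \varphi\ge\varphi(x)-\kappa\|\cdot-x\|\ \text{ on }B(\bar x,r).$$

*Proof.* Put $g(x):=\inf\{\varphi(u)+\kappa\|x-u\|:u\in B(\bar x,r)\}$. Then $g+\psi\ge-\eta$ on $X$, $\operatorname{lip}g\le\kappa$ and $g(\bar x)\le\eta$. Ekeland's principle gives $u\in B(\bar x,\lambda/2)$ minimizing $g+\psi+\frac\delta2\|\cdot-u\|$. By (T2) there are $x\in B(\bar x,\lambda)$, $x'\in X$ and $w^*\in\partial g(x)\cap(-\partial\psi(x')+\delta B_{X^*})$. In particular $\|w^*\|\le\kappa-\delta$.

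Since $g\le\varphi$, it remains to show that $g(x)=\varphi(x)$. Let $(u_n)$ be a minimizing sequence for $g(x)$. Suppose a subsequence stays at distance at least $\rho>0$ from $x$. For $0<t<\rho$, the point $v_n\in[x,u_n]$ at distance $t$ from $x$ then satisfies $\limsup g(v_n)\le g(x)-\kappa t$ along this subsequence. For small $t$ this contradicts $w^*\in\partial g(x)$. Hence $u_n\to x$, and $\varphi(x)\le g(x)$ by lower semicontinuity. □

**Lemma 2.3.** *Let $X$ be Asplund and let $\Delta$ be a closed ball of $X^*$. There are weak\* neighborhoods $W_k(x^*)$ of $x^*$, for $x^*\in\Delta$ and $k\ge1$, such that every sequence in $\Delta$ with $x^*_{k+1}\in W_k(x_k^*)$ for all $k$ converges in norm.*

*Proof.* Fix $n$ and set $\Delta_0:=\Delta$. As long as $\Delta_\alpha\neq\emptyset$, obtain $\Delta_{\alpha+1}$ by removing a nonempty relatively weak\* open subset of diameter at most $1/n$, using (T4). Take intersections at limit ordinals. These sets are weak\* closed and eventually empty.

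For $x^*\in\Delta_\alpha\setminus\Delta_{\alpha+1}$ put $\alpha_n(x^*):=\alpha$ and $V_n(x^*):=X^*\setminus\Delta_{\alpha+1}$. Let $W_k:=V_1\cap\dots\cap V_k$. Along a sequence as in the statement, the ordinals $\alpha_n(x_k^*)$ are nonincreasing for $k\ge n$, hence eventually constant. So some tail of the sequence has diameter at most $1/n$. □

## 3. Mean value theorems for convex-valued multimappings

The following result is our main tool. When $p$ is linear, $m_p$ is a support function. When moreover $F$ is constant, the result is the Bishop–Phelps theorem.

**Theorem 3.1.** *Assume (A) or (B). Let $p\in\mathcal C$ and $\bar x\in U$ with $m_p(\bar x)$ finite, and let $\bar x^*\in\partial m_p(\bar x)$. Let $E\subset X$ be a finite dimensional subspace and $\varepsilon>0$. Then there are $(x,y)\in F$, $y^*\in Y^*$ and $x^*\in D^*F(x,y)(y^*)$ such that*
$$\|x-\bar x\|\le\varepsilon,\qquad |p(y)-m_p(\bar x)|\le\varepsilon,$$
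$$y^*\in\partial_\varepsilon p(y)+\varepsilon B_{Y^*},\qquad \|(x^*-\bar x^*)|_E\|\le\varepsilon .$$

We draw its consequences before proving it.

**Theorem 3.2.** *Assume (A) or (B). Let $p\in\mathcal C$ with $m_p$ finite on $U$, let $a\neq b$ in $U$, $r\le m_p(b)-m_p(a)$ and $\varepsilon>0$. Then there are $(x,y)\in F$, $y^*\in\partial_\varepsilon p(y)+\varepsilon B_{Y^*}$ and $x^*\in D^*F(x,y)(y^*)$ such that*
$$d(x,[a,b])\le\varepsilon,\qquad p(y)\le m_p(a)+r^++\varepsilon,\qquad\langle x^*,b-a\rangle\ge r-\varepsilon .$$

*Proof.* Apply (T3) to $m_p$ with tolerance $\varepsilon/2$. Then apply Theorem 3.1 with $E=\mathbb R(b-a)$ and tolerance $\varepsilon/(2+2\|b-a\|)$. □

In particular, the estimate of [19, Theorem 3.1] holds for Fréchet coderivatives.

**Corollary 3.1.** *Assume (A) or (B). Let $V\subset Y$ be nonempty and $\beta\in(0,\infty]$. Suppose $\|D^*F(x,y)\|\le c<\infty$ whenever $(x,y)\in F$ and $d(y,V)<\beta$. Then*
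$$e(F(a)\cap V,F(b))\le c\|a-b\|\quad\text{for all }a,b\in U\text{ with }c\|a-b\|<\beta .$$

*Proof.* Otherwise there are $w\in F(a)\cap V$ and $r$ with $c\|a-b\|<r<\min(\beta,d(w,F(b)))$. Apply Theorem 3.2 to $p=\|\cdot-w\|$. For small $\varepsilon$ we get $\|y-w\|\le r+\varepsilon<\beta$ and $\|y^*\|\le1+\varepsilon$. Hence $r-\varepsilon\le c(1+\varepsilon)\|a-b\|$, which is false for small $\varepsilon$. □

**Corollary 3.2.** *Formula (1.1) holds in $[0,\infty]$ under (A) and under (B). It also holds if $X$ is Asplund and $F$ is continuous and calm at each point of $U$.*

*Proof.* Let $\operatorname{lip}F<c'$ and $x^*\in D^*F(x,y)(y^*)$. For $u\in X$ and small $t>0$ there is $y_t\in F(x+tu)$ with $\|y_t-y\|\le c't\|u\|$. The normal inequality gives $\langle x^*,u\rangle\le c'\|y^*\|\|u\|$. This proves "$\ge$" in (1.1).

Now let the right side of (1.1) be $c<\infty$. Under (A) or (B), apply Corollary 3.1 with $V=Y$ and $\beta=\infty$.

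In the last case, let $S$ be the relatively closed set of points of $U$ near which $F$ is not Lipschitzian. By case (B), $F$ is locally Lipschitzian with rate $c$ off $S$. So it suffices to show that $S$ is empty. The sets
$$S_k:=\{x\in S: e(F(x'),F(x))\le k\|x'-x\|\text{ whenever }x'\in U,\ \|x'-x\|<1/k\}$$
are relatively closed, by continuity, and they cover $S$. If $S\ne\emptyset$, Baire's theorem gives $k\ge c$ and an open ball $O\subset U$ with $\emptyset\ne S\cap O\subset S_k$. Then $F$ is calm with constant $k$ at every point of $O$.

We conclude as in [20]. For $a,b\in O$ and $w\in F(a)$, the function $t\mapsto d(w,F(a+t(b-a)))$ is continuous on $[0,1]$. Its upper left Dini derivative is at most $k\|b-a\|$. Hence $d(w,F(b))\le k\|b-a\|$. So $F$ is Lipschitzian on $O$, a contradiction. □

There is also a local form. Recall that $F$ is *pseudo-Lipschitzian* around $z_0=(x_0,y_0)\in F$ with rate $c$ if $e(F(x)\cap V,F(x'))\le c\|x-x'\|$ for some neighborhood $V$ of $y_0$ and all $x,x'$ near $x_0$.

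**Corollary 3.3.** *Let $X$ be Asplund and let $F$ be pseudo-Lipschitzian around $z_0$. Then the infimum of its rates is $\inf_{\delta>0}\sup\{\|D^*F(z)\|:z\in F\cap B(z_0,\delta)\}$.*

*Proof.* The inequality "$\ge$" follows as in Corollary 3.2. For the converse we truncate $F$, as in [22, Chapter 9]. Take $V=B(y_0,r)$ and a rate $c$ as in the definition. Shrink $U$ so that the defining inequality and $d(y_0,F(x))<r/2$ hold on $U$. Put $G(x):=F(x)\cap V$.

Given $y\in G(x)$ and $t>c\|x-x'\|$, choose $y',w\in F(x')$ with $\|y'-y\|\le t$ and $\|w-y_0\|\le r/2$. The point $y'+\frac{t}{t+r/2}(w-y')$ lies in $G(x')$, within $4t$ of $y$. Thus $G$ satisfies (B). It has the same coderivatives as $F$ near $z_0$. Apply Corollary 3.1 to $G$ on small balls around $x_0$ and $y_0$, with $\beta$ small. □

The next corollary is the link between the two approaches at the level of derivatives.

**Corollary 3.4.** *Assume (B), and suppose the values of $F$ are bounded. For $\bar x\in U$, $\bar y^*\in Y^*$ and $u\in X\setminus\{0\}$,*
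$$\limsup_{(x,y^*)\to(\bar x,\bar y^*),\ t\downarrow0}\frac{\sigma(x+tu,y^*)-\sigma(x,y^*)}{t}=\inf_{\delta>0}\ \sup_{x^*\in A_\delta}\langle x^*,u\rangle,$$
*where $A_\delta$ is the union of the sets $D^*F(x,y)(y^*)$ over $(x,y)\in F$ with $\|x-\bar x\|<\delta$ and $\|y^*-\bar y^*\|<\delta$.*

*Proof.* For "$\le$", apply Theorem 3.2 with $p=y^*$, $a=x$, $b=x+tu$, $r=m_p(b)-m_p(a)$ and $\varepsilon=t^2$.

For "$\ge$", let $x^*\in D^*F(x,y)(y^*)$ and $\varepsilon>0$. Put
$$p:=\langle y^*,\cdot-y\rangle+2\varepsilon\|\cdot-y\|,\qquad\alpha:=\langle x^*,u\rangle-\varepsilon\|u\|.$$
There is $\rho>0$ such that, for small $t>0$,
$$p(w)\ge t\alpha+\varepsilon\|w-y\|\qquad\text{for all }w\in F(x+tu)\cap B(y,\rho).$$
The set $F(x+tu)$ contains a point $w_0$ with $\|w_0-y\|=O(t)$. For small $t$, $p(w_0)$ is smaller than the values of $p$ at the points of $F(x+tu)$ at distance $\rho$ from $y$. By convexity, $p\ge t\alpha$ on all of $F(x+tu)$.

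Now (T1) gives $v^*\in B(y^*,2\varepsilon)$ with $\langle v^*,w-y\rangle\ge t\alpha$ for all $w\in F(x+tu)$. Hence $\sigma(x+tu,v^*)-\sigma(x,v^*)\ge t\alpha$. □

PROOF OF THEOREM 3.1. We may assume $\varepsilon\le1$. Put
$$\theta_k:=\frac2{k+1},\qquad\beta_k:=\frac{\varepsilon}{2k(k+1)},\qquad M:=\operatorname{lip}p+1 .$$
We shall construct penalties $P_k=Q_k+R_k$, with marginal functions $m_k$, points $z_k=(x_k,y_k)\in F$ and subgradients $x_k^*\in\partial m_k(x_k)$. We start from $Q_1=0$, $R_1=p$, $x_1=\bar x$ and $x_1^*=\bar x^*$. The penalties will obey
$$Q_{k+1}=Q_k+\theta_kq_k,\qquad R_{k+1}=(1-\theta_k)R_k+\beta_k\|\cdot-y_k\|, \tag{3.1}$$
where $q_k\le R_k$ is convex and $C^1$ with $\operatorname{lip}q_k\le\operatorname{lip}R_k$. Since $\theta_1=1$, induction gives
$$\operatorname{lip}R_k\le\frac\varepsilon{2k},\qquad\operatorname{lip}(\theta_kq_k)\le\frac{\varepsilon}{k(k+1)}\qquad(k\ge2). \tag{3.2}$$
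So $P_k$ and $Q_k+q_k$ have rate at most $M$, whatever choices are made.

In case (A) set $K:=0$. In case (B) set $K:=2LM+1$. In that case all $x_k^*$ lie in $\Delta:=LM\,B_{X^*}$, and we take the neighborhoods $W_k$ of Lemma 2.3.

*Choice of parameters.* Suppose $Q_k,R_k,x_k,x_k^*$ are known, and let $r_0=\eta_0=1$. Choose a finite dimensional subspace $E_k\supset E$ and $\delta_k\in(0,2^{-k-1}\varepsilon]$. In case (A) take $E_k=X$. In case (B) choose them so that
$$x_k^*+E_k^\perp+2\delta_kB_{X^*}\subset W_k(x_k^*).$$
Next choose $0<r_k\le r_{k-1}/2$ such that $B(x_k,2r_k)\subset U$ and
$$m_k\ge\ell_k:=m_k(x_k)+\langle x_k^*,\cdot-x_k\rangle-\delta_k\|\cdot-x_k\|\quad\text{on }B(x_k,2r_k).$$
Put $\kappa_k:=\theta_kK+3\delta_k$ and $\rho_k:=2^{-k}\varepsilon r_k/(8M)$. Finally choose positive numbers $\lambda_k\le\rho_k/2$ and $\eta_k\le\min(\rho_k,\eta_{k-1})$ with
$$8\eta_k\le\delta_k\lambda_k,\qquad 3\eta_k+2\kappa_k\lambda_k\le\beta_k\rho_k/2. \tag{3.3}$$

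*The next penalty.* Pick $y_k\in F(x_k)$ with $P_k(y_k)\le m_k(x_k)+\eta_k$. Lemma 2.1 gives $q_k$ such that $m_{Q_k+q_k}\ge\ell_k-\eta_k$ on the compact set $C_k:=(x_k+E_k)\cap B(x_k,2r_k)$. It follows that
$$m_{Q_k+q_k}(x)\ge\ell_k(x)-\eta_k-K\,d(x,x_k+E_k)\qquad(x\in B(x_k,r_k)).$$
Indeed, in case (A) we have $x\in C_k$. In case (B) a nearest point to $x$ in $x_k+E_k$ belongs to $C_k$, and $m_{Q_k+q_k}-\ell_k$ has rate at most $K$.

Define $P_{k+1}$ by (3.1), so that
$$P_{k+1}=(1-\theta_k)P_k+\theta_k(Q_k+q_k)+\beta_k\|\cdot-y_k\|.$$
Put $\psi_k:=\delta_k\|\cdot-x_k\|+\theta_kK\,d(\cdot,x_k+E_k)$. For $x\in B(x_k,r_k)$ and $y\in F(x)$ we obtain
$$P_{k+1}(y)\ge m_k(x_k)+\langle x_k^*,x-x_k\rangle-\psi_k(x)-\eta_k+\beta_k\|y-y_k\|. \tag{3.4}$$

*The next subgradient.* Let $\varphi_k:=m_{k+1}-m_k(x_k)-\langle x_k^*,\cdot-x_k\rangle$. By (3.4), $\varphi_k+\psi_k\ge-\eta_k$ on $B(x_k,r_k)$. Also $\varphi_k(x_k)\le\eta_k$, because $P_{k+1}(y_k)\le P_k(y_k)$. The subgradients of $\psi_k$ lie in $E_k^\perp+\delta_kB_{X^*}$. So Lemma 2.2 gives $x_{k+1}\in B(x_k,\lambda_k)$ and $x^*_{k+1}\in\partial m_{k+1}(x_{k+1})$ with
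$$x_{k+1}^*-x_k^*\in E_k^\perp+2\delta_kB_{X^*} \tag{3.5}$$
and, for all $x\in B(x_k,r_k)$,
$$m_{k+1}(x)\ge m_{k+1}(x_{k+1})+\langle x_k^*,x-x_{k+1}\rangle-\kappa_k\|x-x_{k+1}\|. \tag{3.6}$$
This completes the construction.

*Convergence.* Taking $x=x_k$ in (3.6) gives $\varphi_k(x_{k+1})\le\eta_k+\kappa_k\lambda_k$. Applying (3.4) at $z_{k+1}$, we get
$$\beta_k\|y_{k+1}-y_k\|\le\varphi_k(x_{k+1})+\eta_{k+1}+\psi_k(x_{k+1})+\eta_k\le3\eta_k+2\kappa_k\lambda_k .$$
By (3.3), $\|z_{k+1}-z_k\|\le\rho_k$. Hence $(z_k)$ converges to some $z=(x,y)\in F$, and $\|z-z_k\|\le2\rho_k$.

By (3.5), $(x_k^*)$ converges in norm to some $x^*$. In case (A) the increments are summable, and in case (B) Lemma 2.3 applies. In both cases
$$\|(x^*-\bar x^*)|_E\|\le\sum_k2\delta_k\le\varepsilon.$$
By (3.2), $Q:=\sum_k\theta_k(q_k-q_k(y))$ is of class $C^1$, and $\operatorname{lip}(P_k-Q)\to0$. The functional $y^*:=Q'(y)$ satisfies $\|y^*-q_1'(y)\|\le\varepsilon/2$.

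*The limit is a normal.* Let $z'=(x',y')\in F$ with $0<t:=\|z'-z\|\le r_1/2$. Take $k$ such that $r_{k+1}/2<t\le r_k/2$. Then $x'\in B(x_k,r_k)$, so (3.6) gives
$$P_{k+1}(y')-P_{k+1}(y_{k+1})\ge\langle x_k^*,x'-x_{k+1}\rangle-\kappa_k\|x'-x_{k+1}\|-\eta_{k+1}.$$
As $t\to0$ we have $k\to\infty$, so $\kappa_k\to0$ and $x_k^*\to x^*$. Both $\eta_{k+1}$ and $\|z-z_{k+1}\|$ are at most $2\rho_{k+1}$, which is $o(t)$. Since $\operatorname{lip}P_{k+1}\le M$ and $\operatorname{lip}(P_{k+1}-Q)\to0$, we conclude that
$$Q(y')-Q(y)\ge\langle x^*,x'-x\rangle-o(t).$$
Therefore $x^*\in D^*F(x,y)(y^*)$.

*The remaining estimates.* We have $\|x-\bar x\|\le2\rho_1\le\varepsilon$ and $|p(y)-m_p(\bar x)|\le\eta_1+2M\rho_1\le\varepsilon$. Moreover
$$q_1(y_1)\ge m_p(\bar x)-\eta_1\ge p(y_1)-2\eta_1,$$
so $p(y)-q_1(y)\le2\eta_1+4M\rho_1\le\varepsilon$. As $q_1\le p$ is convex, $q_1'(y)\in\partial_\varepsilon p(y)$. □

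## 4. Related results and open problems

**A.** In infinite dimensions, calmness cannot be omitted from Corollary 3.2. Let $c_0(\ell_1)$ be the space of sequences $y=(y_j)$ in $\ell_1$ with $\|y_j\|_1\to0$, normed by $\sup_j\|y_j\|_1$.

**Theorem 4.1.** *There is a nonconstant continuous multimapping $F:\ell_2\rightrightarrows c_0(\ell_1)\times\mathbb R$, whose values are bounded closed convex sets with nonempty interior, such that $\|D^*F(z)\|=0$ for every $z\in F$.*

*Proof.* We use differences of tail norms as coordinates, an idea taken from Kadec's homeomorphisms [12]. For $x\in\ell_2(\mathbb N\times\mathbb N)$ and $j,l\ge1$ put
$$\xi_{j,l}:=|x_{j,l}|+2^{-j-l},\qquad T_{j,l}:=\Big(\sum_{i\ge l}\xi_{j,i}^2\Big)^{1/4},\qquad\mu_{j,l}:=T_{j,l}-T_{j,l+1}.$$
The $\mu_{j,l}$ are nonnegative and continuous in $x$, and their sum over $l$ is the continuous function $T_{j,1}$. Hence $x\mapsto(\mu_{j,l})_l$ is continuous into $\ell_1$. So is
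$$\gamma_j(x):=(\mu_{j,2k}-\mu_{j,2k-1})_{k\ge1}.$$
For $y\in c_0(\ell_1)$ define
$$f(x,y):=\sum_{j\ge1}\big(\|2^{-j}y_j-\gamma_j(x)\|_1-\|\gamma_j(x)\|_1\big),$$
and let
$$F(x):=\{(y,s):\|y\|\le1,\ f(x,y)\le s\le2\}.$$

The function $f(x,\cdot)$ is convex with rate one, and $|f(x,y)|\le\|y\|$. So the values of $F$ are as stated. For $\|y\|\le1$,
$$|f(x,y)-f(x',y)|\le2\sum_j\min\big(2^{-j},\|\gamma_j(x)-\gamma_j(x')\|_1\big),$$
so $F$ is continuous.

Let $y_1$ be the first unit vector and $y_j=0$ for $j>1$. Then $f(x,y)=1/2$ if $\mu_{1,2}\le\mu_{1,1}$, and $f(x,y)<1/2$ otherwise. Both cases occur, as one sees by taking $x_{1,1}$ or $x_{1,2}$ large. So $F$ is not constant.

*An auxiliary displacement.* Fix $x$ and $j$, and omit the index $j$. Let $t>0$ and $n$ satisfy $T_n\le t$. We claim that the $j$-th block of $x$ can be changed so that $\mu_n$ increases by $t$, the other $\mu_l$ are unchanged, and the new point $x'$ satisfies
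$$\|x'-x\|\le3tT_1+7t^2. \tag{4.1}$$
To see this, keep $\xi'_l=\xi_l$ for $l>n$, and define
$$\xi_l'^{\,2}:=(T_l+t)^4-(T_{l+1}+t)^4\quad(l<n),\qquad \xi_n'^{\,2}:=(T_n+t)^4-T_{n+1}^4 .$$
Then $\xi_l'\ge\xi_l$, so $\xi'$ is obtained by increasing each $|x_l|$ by $\xi'_l-\xi_l$. The new tails are $T_l+t$ for $l\le n$ and $T_l$ for $l>n$, as required.

For $l<n$, the numbers $\xi_l'$ and $\xi_l$ are the norms in $L_2(T_{l+1},T_l)$ of $2(\tau+t)^{3/2}$ and $2\tau^{3/2}$. Hence
$$\sum_{l<n}(\xi'_l-\xi_l)^2\le\int_0^{T_1}4\big((\tau+t)^{3/2}-\tau^{3/2}\big)^2d\tau\le9t^2(T_1+t)^2 .$$
Together with $\xi_n'\le4t^2$, this proves (4.1).

*The normals.* Let $(x^*,v^*,\lambda)$ be a Fréchet normal to $F$ at $(x,y,s)$. We must show that $x^*=0$. If $s>f(x,y)$, then $(x',y,s)\in F$ for all $x'$ near $x$, and $x^*=0$. So assume $s=f(x,y)$. Since $s<2$, we have $\lambda\le0$.

Fix $j$ with $\|y_j\|_1<1$. For small $t>0$ choose $k$ with $T_{j,2k-1}\le t/4$. The displacement above, with $n=2k$ and with $n=2k-1$, gives points $x^\pm$ such that
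$$\gamma_j(x^\pm)=\gamma_j(x)\pm te_k .$$
Obtain $y^\pm$ by adding $\pm2^jte_k$ to $y_j$. Then $\|y^\pm\|\le1$, and $2^{-j}y_j-\gamma_j(x)$ is unchanged. The $k$-th coordinate of $\gamma_j(x)$ has modulus at most $t/4$, so $\|\gamma_j\|_1$ increases by at least $t/2$. Thus $(x^\pm,y^\pm,s-t/2)\in F$.

These two points lie within $O(t)$ of $(x,y,s)$. When we add their normal inequalities, the terms in $v^*$ cancel. Using (4.1) and letting $t\to0$, we get
$$|\lambda|\le6\|x^*\|\,T_{j,1}(x).$$
This holds for all large $j$, and $T_{j,1}(x)\to0$. Hence $\lambda=0$.

Finally, let $u$ be the unit vector of index $(j,l)$. Moving $x$ along $u$ changes only $T_{j,1},\dots,T_{j,l}$. These are locally Lipschitzian functions of the displacement, because the sums defining them stay away from $0$. So for some constant $C$ and all small real $t$, we have $(x+tu,y,s+C|t|)\in F$. As $\lambda=0$, it follows that $\langle x^*,u\rangle=0$. Thus $x^*=0$. □

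**B.** The other hypotheses are also needed. Every non-Asplund space $W$ has an equivalent norm $|\cdot|$ which is nowhere Fréchet differentiable [5, Section I.5]. The epigraph of $-|\cdot|$ then has no nonzero Fréchet normal.

The multimapping $F(w):=[-|w|,\infty)$ on $W$ is Lipschitzian and convex-valued, and it violates (1.1). Therefore *(1.1) holds for all Lipschitzian convex-valued multimappings from $X$ to all Banach spaces if and only if $X$ is Asplund.*

Similarly, $F(t):=\{(w,s)\in W\times\mathbb R:s\ge t-|w|\}$ is Lipschitzian on $\mathbb R$ and violates (1.1). So the convexity of the values cannot be dropped.

**C.** Theorem 3.1 yields the amiability condition of [19] in case (A), and a weak\* form of it in case (B).

**Corollary 4.1.** *Assume (A) or (B). Let $g$ be convex and Lipschitzian on $X\times Y$, and suppose it attains its minimum over $F$ at $\bar z$. For every finite dimensional $E\subset X$ and every $\varepsilon>0$ there are $z,z'\in B(\bar z,\varepsilon)$, with $z\in F$, such that*
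$$0\in\partial g(z')+N(F,z)+E^\perp\times\{0\}+\varepsilon B_{X^*\times Y^*}.$$

*Proof.* Let $\delta:=\min(1,\varepsilon/4)$. Apply Theorem 3.1 to $G(x):=\{x\}\times F(x)$ and $p:=g+\delta\|\cdot-\bar z\|$, with $\bar x^*=0$ and tolerance $\delta^2$. We get $z\in F\cap B(\bar z,\delta)$, $w^*\in\partial_{\delta^2}p(z)+\delta^2B_{X^*\times Y^*}$ and $x^*\in E^\perp+\delta^2B_{X^*}$ with $(x^*,0)-w^*\in N(F,z)$. By the Brøndsted–Rockafellar theorem [4], $w^*$ lies within $3\delta$ of $\partial g(z')$ for some $z'\in B(z,\delta)$. □

It also has a consequence for functions.

**Corollary 4.2.** *Let $X$ be Asplund and $Y$ any Banach space. A locally Lipschitzian function $f:X\times Y\to\mathbb R$ which is convex in its second variable is Fréchet subdifferentiable on a dense set.*

*Proof.* Let $f$ have rate $\Lambda$ on a neighborhood $U\times B(y_0,\rho)$ of $(x_0,y_0)$. Put
$$F(x):=\{(y,s):y\in B(y_0,\rho),\ s\ge f(x,y)\},\qquad p(y,s):=s+(\Lambda+1)\|y-y_0\|.$$
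Then (B) holds, and $m_p=f(\cdot,y_0)$ has a Fréchet subgradient at some point of $U$. For small $\varepsilon$, Theorem 3.1 gives a normal at a point $(x,y,s)$ with $\|y-y_0\|\le(\Lambda+1)\varepsilon<\rho$. Its last coordinate is negative. Such a normal to the epigraph yields an element of $\partial f(x,y)$. □

**D.** We leave two questions open. Does the phenomenon of Theorem 4.1 occur on every infinite dimensional Asplund space in place of $\ell_2$? For which ranges $Y$ does (1.1) hold for all continuous convex-valued multimappings on a Hilbert space?
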